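# The Attractors of the Euler Equation Iteration in Concave Two-Sector Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Contents:** 1. Introduction; 2. Euler equations and the iterative method; 3. The attractors of the method; 4. Some examples; 5. Conclusions.

We ask how complicated the Maldonado–Moreira iteration can be when the economy it solves is simple. We show that every smooth flow without rest points on a closed manifold is approximated, in the $C^r$ sense, by the dynamics on an attractor of the iteration in the space of linear policies. The economy has two sectors, finitely many Markov shocks, strongly concave quadratic returns, any given discount factor, and an optimal policy that is an arbitrarily strong contraction. The attractor captures the usual initial guess and survives every constant damping. With one sector and such returns, the iteration always converges from that guess.

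*Mostramos que todo fluxo suave sem pontos de repouso em uma variedade fechada é aproximado pela dinâmica em um atrator da iteração de Maldonado e Moreira, no espaço das políticas lineares. Bastam dois setores, um número finito de choques markovianos e retornos quadráticos fortemente côncavos.*

**Keywords:** Euler equation; expectational stability; invariant manifolds; chaos.
**JEL Code:** C61; C62; C63.

## 1. INTRODUCTION

Concave dynamic programs are often solved by iterating on their Euler equations. A particularly simple scheme is due to Maldonado and Moreira (2003). It applies the current policy twice to predict the state two periods ahead, and solves the Euler equation for the state in between. Maldonado and Moreira (2006) extend it to stochastic programs. They also report that it computes a chaotic optimal policy for which their sufficient condition fails.

That experiment has a complicated economy and a well-behaved algorithm. We ask the opposite question: if the economy is as simple as possible, how complicated can the algorithm be? Boldrin and Montrucchio (1986) showed that, under heavy discounting, concavity puts essentially no restriction on optimal dynamics. Does it restrict the dynamics of the iterates?

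The closest results come from the literature on learning, where this scheme is the map from perceived to actual laws of motion under lagged information (Evans and Honkapohja, 2001). In linear models with current information, determinacy implies expectational stability (McCallum, 2007). Under other assumptions determinacy does not ensure that learning converges (Maldonado, 1999; Bullard and Eusepi, 2014). Branch et al. (2013) study learning with Markov regimes. These works concern convergence to an equilibrium. Cycles and chaos under learning have been found in particular overlapping generations economies (Bullard, 1994; Schönhofer, 1999). We know of no earlier description of the possible attractors for concave planning problems.

Concavity imposes one evident restriction: among contractive linear policies, only the optimal one is a fixed point. We prove a converse. Any smooth flow without rest points on a closed manifold can be approximated on an attractor made of contractive linear policies. Two sectors and quadratic returns suffice, with a number of shocks that depends on the flow and the accuracy. The programs even satisfy Assumption S of Maldonado and Moreira (2006), so their Theorem 3.2 needs a stronger hypothesis than the printed one.

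Theorems of this type are known for competing species (Smale, 1976), neural networks (Funahashi and Nakamura, 1993; Vakulenko, 2000) and learning in games (Andrade et al., 2021). From the work on networks we borrow the combination of ridge function approximation and slow manifolds. The new difficulty is that all couplings here are nonnegative and feed back constant errors only weakly. We therefore encode the flow in rapidly oscillating signals, in the spirit of Nash (1954), and use the second sector to transmit them. We must also control the whole orbit of one prescribed initial guess.

Section 2 describes the method and settles the one-sector quadratic case. Section 3 states the main result, section 4 gives examples and section 5 concludes. The proofs are in the Appendix.

## 2. EULER EQUATIONS AND THE ITERATIVE METHOD

### 2.1. Quadratic programs

A *quadratic program with $d$ sectors* consists of a finite set $Z$ of shocks, a transition matrix $Q$, a discount factor $\beta\in(0,1)$ and a return $F(x,y,z)$. For each $z$, the return is a negative definite quadratic form in $(x,y)\in\mathbb R^d\times\mathbb R^d$. The planner chooses $x_{t+1}$ after observing $z_t$ and maximizes $E\sum_t\beta^tF(x_t,x_{t+1},z_t)$. The value function is a concave quadratic form, and the unique optimal policy is linear, $g(x,z)=G_zx$.

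The Maldonado–Moreira operator sends a policy $h$ to the solution $\varphi_h$ of

$$F_2(x,\varphi_h(x,z),z)+\beta\sum_{z'}Q(z,z')F_1\big(\varphi_h(x,z),h(h(x,z),z'),z'\big)=0.\tag{1}$$

The usual initial guess is the steady state, here $h_0=0$. All iterates then lie in the space $\mathcal P$ of linear policies $h(x,z)=M_zx$, which we norm by $\|M\|=\max_z\|M_z\|$. Write $E_z$ for the expectation over $z'$, and put $N_z=-F_{22}(z)-\beta E_zF_{11}(z')$. On $\mathcal P$,

$$\varphi(M)_z=N_z^{-1}\big(F_{21}(z)+\beta E_z[F_{12}(z')M_{z'}]\,M_z\big).\tag{2}$$

There are no constraints, so the interiority part of Assumption S is automatic. Its other parts require $\max_z\sigma_z<1$ and $\max_z2\beta\|N_z^{-1}E_zF_{12}\|<1$, where

$$\sigma_z=\|N_z^{-1}\|\big(\|F_{21}(z)\|+\beta\|E_zF_{12}(z')\|\big).\tag{3}$$

Thus Assumption S holds whenever $\max_z\sigma_z<1/2$.

***Proposition* 2.1.** *In a quadratic program:*

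*(a) $G$ is the only possible fixed point of $\varphi$ with $\|M\|\le1$;*

*(b) if $d=1$, then $\varphi^n(0)\to G$.*

### 2.2. Two related methods

The standard remedy for an unstable iteration is damping (Judd, 1998). It replaces $\varphi$ by
$$\varphi_\alpha=(1-\alpha)\,\mathrm{id}+\alpha\varphi,\qquad 0<\alpha\le1.$$
This adds to the policy $\alpha N_z^{-1}$ times its Euler residual. It is therefore the operator of Li (1998) for a rescaled Euler equation.

Expectational stability refers to the limiting differential equation

$$\dot M=\varphi(M)-M.\tag{4}$$

Here $\varphi(M)$ is the law of motion that results when agents believe $M$ and forecast $x_{t+2}$ before observing $x_{t+1}$.

### 2.3. Attracting manifolds

Fix an integer $r\ge1$. Let a smooth map $f$ restrict to a diffeomorphism of a closed $C^r$ submanifold $\mathcal M$ of a Euclidean space. Let $\bar Df$ be its derivative modulo the tangent spaces of $\mathcal M$, and define
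$$\rho_\perp=\lim_n\sup_{\mathcal M}\|\bar Df^n\|^{1/n},\qquad \rho_\parallel=\lim_n\sup_{\mathcal M}\|D(f|_{\mathcal M})^{-n}\|^{1/n}\ge1.$$
We call $\mathcal M$ *normally attracting* if $\rho_\perp\rho_\parallel^r<1$. Its *basin*, the set of points whose orbits converge to it, is then an open neighborhood of $\mathcal M$. For a flow, $f$ is the time-one map.

## 3. THE ATTRACTORS OF THE METHOD

### 3.1. A family of programs

Following Boldrin and Montrucchio (1986), we build the return around the desired policy. For positive definite $W_z$ and $\|G_z\|<1$, let

$$F(x,y,z)=-\tfrac12(y-G_zx)^TW_z(y-G_zx)-\tfrac c2\big(|x|^2-\beta|y|^2\big).\tag{5}$$

The second term is negative definite on the kernel of the first, so $F$ is negative definite for small $c>0$. We have $F_{12}=G_z^TW_z$ and $N_z=W_z+\beta E_z[G_{z'}^TW_{z'}G_{z'}]$. Hence $G$ is a fixed point of (2), and it is optimal by Proposition 2.1.

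Auxiliary shocks let us prescribe the matrices $N_z$ as well. For $i,j$ in a finite set $\mathcal I$, take matrices $G_i$ with $\|G_i\|<1$, positive definite matrices $W_i,N_i$, and numbers $k_{ij}\ge0$. Suppose that
$$\pi_i=1-\beta^{-1}\sum_jk_{ij}>0,\qquad S_i=N_i-W_i-\sum_jk_{ij}G_j^TW_jG_j\ \text{ is positive definite}.$$
Add two shocks $i',i''$ for each $i$, and one more shock $o$. Put
$$Q(i,j)=k_{ij}/\beta,\qquad Q(i,i')=Q(i,i'')=\pi_i/2,\qquad Q(i',o)=Q(i'',o)=1,$$
and let $Q(o,\cdot)$ be uniform on $\mathcal I\cup\{o\}$. This chain is irreducible and aperiodic. For large $\omega$, set
$$W_{i'}=W_{i''}=W_o=\omega I,\qquad G_{i'}=-G_{i''}=\big(S_i/(\beta\pi_i\omega)\big)^{1/2},\qquad G_o=0.$$
The program (5) then has the prescribed $N_i$. Equation (2) gives

$$\varphi(M)_{i'}=G_{i'},\qquad\varphi(M)_{i''}=G_{i''},\qquad\varphi(M)_o=O\big(\omega^{-1}\max_i\|M_i\|\big)M_o.\tag{6}$$

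If $M_{i'}=\vartheta G_{i'}$ and $M_{i''}=\vartheta G_{i''}$ for a number $\vartheta$, it also gives

$$\varphi(M)_i=M_i+N_i^{-1}\Big[W_i(G_i-M_i)+\sum_jk_{ij}G_j^TW_j(M_j-G_j)M_i-(1-\vartheta)S_iM_i\Big].\tag{7}$$

At the auxiliary shocks $\sigma_z\to0$ as $\omega\to\infty$. The contributions of $i'$ and $i''$ to $E_iF_{12}$ cancel, so

$$\sigma_i\le\|N_i^{-1}\|\Big(\|W_iG_i\|+\sum_jk_{ij}\|W_jG_j\|\Big).\tag{8}$$

### 3.2. Networks

A *network* has finitely many nodes $i\in\mathcal I$ and gains $k_{ij}\ge0$. Each node has a positive definite $2\times2$ matrix $\Gamma_i$, vectors $v_i\ne0$ and $w_i$ in $\mathbb R^2$, and a state $x_i\in\mathbb R^2$. The states follow the vector field $\mathcal F$ given by

$$\dot x_i=\Gamma_i\big(-x_i+s_i\langle v_i,w_i-x_i\rangle v_i\big),\qquad s_i=\sum_jk_{ij}\langle w_j,x_j\rangle.\tag{9}$$

We call $s_i$ the input of node $i$ and $\langle w_i,x_i\rangle$ its output.

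To relate this to (7), take $\tau>0$ and invertible matrices $T_i$ with first row $v_i^T$. Put

$$G_i=T_iw_ie_1^T,\quad W_i=(T_iT_i^T)^{-1},\quad N_i^{-1}=\tau T_i\Gamma_iT_i^T,\quad M_i=T_i(w_i-x_i)e_1^T.\tag{10}$$

Then $G_j^TW_j(M_j-G_j)=-\langle w_j,x_j\rangle e_1e_1^T$, and (7) with $\vartheta=1$ becomes exactly $x\mapsto x+\tau\mathcal F(x)$. The optimal policy corresponds to $x=0$, and the initial guess to $x=w$.

### 3.3. The main result

Fix $\beta,\delta\in(0,1)$ and a smooth, nowhere vanishing vector field $Y$ on a closed manifold $\Sigma$. Let $\mathcal U$ be an open neighborhood of its time-one map in $\mathrm{Diff}^r(\Sigma)$. Shrinking $\mathcal U$, fix $\Lambda>0$ such that $\rho_\parallel^r<e^\Lambda$ for all its elements.

We say that a vector field *realizes* $\mathcal U$ if two conditions hold. First, it has a normally attracting manifold $\mathcal M\not\ni0$ on which its time-one map is $C^r$ conjugate to an element of $\mathcal U$. Second, the origin is an equilibrium with an eigenvalue of positive real part.

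The first lemma realizes $\mathcal U$ by oscillators that interact only through their velocities. Along bounded motions, velocities have time average zero.

***Lemma* 3.1.** *There are $m$, numbers $\lambda_i\ge4\Lambda$ and a smooth $\Psi:\mathbb R^m\to\mathbb R^m$ such that the following system realizes $\mathcal U$:*
$$\ddot\zeta_i+2\lambda_i^2\zeta_i=\Psi_i(\dot\zeta),\qquad i=1,\dots,m.\tag{11}$$

A node with two different relaxation rates, and with $v_i$ almost orthogonal to $w_i$, transmits such signals while nearly blocking constant ones. This is the basis of the second lemma.

***Lemma* 3.2.** *There is a network that realizes $\mathcal U$, on a manifold $\mathcal M$, such that for every node $i$:*

*(a) $\Gamma_i\ge2\Lambda I$, $\ \sum_jk_{ij}<\beta$, and $I+s_iv_iv_i^T>\frac12I$ on $\mathcal M$;*

*(b) the solution with $x(0)=w$ converges to $\mathcal M$, and $|\langle v_i,w_i-x_i\rangle|<\delta/2$ along this solution, on $\mathcal M$ and at $x=0$.*

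***Theorem* 3.3.** *Let $Y$ be a smooth nowhere vanishing vector field on a closed manifold, $\mathcal U$ a $C^r$ neighborhood of its time-one map, and $\beta,\delta\in(0,1)$. There is a two-sector quadratic program, with discount factor $\beta$ and a finite irreducible aperiodic chain of shocks, with the following properties.*

*(i) $\|G\|<\delta$ and $\max_z\sigma_z<\delta/2$. In particular, Assumption S holds.*

*(ii) $D\varphi(G)$ has an eigenvalue with real part greater than one. Thus $G$ is unstable for every $\varphi_\alpha$ and for (4).*

*(iii) For every $\alpha\in(0,1]$, the map $\varphi_\alpha:\mathcal P\to\mathcal P$ has a normally attracting manifold $\mathcal M_\alpha\subset\{\|M\|<\delta\}\setminus\{G\}$. On it, an iterate of $\varphi_\alpha$ is $C^r$ conjugate to an element of $\mathcal U$.*

*(iv) The iterates $\varphi_\alpha^n(0)$ all have norm less than $\delta$, and they converge to $\mathcal M_\alpha$.*

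*Statements (iii) and (iv) also hold for the flow of (4), with a time-$T$ map in place of the iterate.*

***Remark* 3.1.** By Proposition 2.1(a), the field (4) vanishes nowhere on $\{\|M\|\le1\}\setminus\{G\}$. So the flows approximated in the theorem are of the only kind that an attractor in this region can carry. By Proposition 2.1(b), two sectors are the minimum.

***Remark* 3.2.** For fixed $\alpha$, nonconvergence persists under small changes of $(F,Q,\beta)$ among quadratic programs. Indeed, the orbit of $0$ enters a compact trapping neighborhood of $\mathcal M_\alpha$ that contains no fixed point, and this is an open condition. Also, confining the state to a ball around the origin changes neither $G$ nor the iterates, since all of them are contractions.

## 4. SOME EXAMPLES

### 4.1. Instability with four shocks

The source of the instability can be checked by hand. In section 3.1 take $\mathcal I=\{1\}$, $\beta=0.95$, $k_{11}=0.9$ and
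$$G_1=\begin{pmatrix}0.9&0\\0&0\end{pmatrix},\quad W_1=\begin{pmatrix}1&0.95\\0.95&1\end{pmatrix},\quad N_1^{-1}=\frac1{25}\begin{pmatrix}4&-1.9\\-1.9&1\end{pmatrix}.$$
Since $N_1\ge5I$, the matrix $S_1$ is positive definite. By (8), $\sigma_1\le0.2\cdot1.9\cdot1.25<1/2$. So Assumption S holds for large $\omega$.

By (7), $D\varphi(G)$ acts on the first column of $M_1$ as $I-N_1^{-1}DW_1$, where $D=\mathrm{diag}(0.271,1)$. The three factors are positive definite, but
$$\operatorname{tr}(N_1^{-1}DW_1)=(0.271\cdot2.195-0.805)/25<0.$$
Hence $D\varphi(G)$ has an eigenvalue with real part greater than one, and $\varphi$ is not a contraction near $G$ in any norm.

This contradicts Theorem 3.2 of Maldonado and Moreira (2006) as printed. Its proof estimates $E_z[F_{12}v]$ through the norm of $E_zF_{12}$, although $v$ depends on the next shock. Our results say nothing against a version with the norms inside the expectations.

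### 4.2. A chaotic algorithm for a stable economy

Let $Y$ generate the geodesic flow on the unit tangent bundle of a closed hyperbolic surface. Its time-one map has a strictly invariant field of expanding cones. Choose $\mathcal U$ so small that all its elements share this property, and take $\beta=0.99$ and $\delta=0.01$.

In the resulting economy the state shrinks by a factor of at least one hundred each period, whatever the shocks. The same is true under every policy the algorithm produces. Yet, for every constant damping, the iterates approach a three-dimensional attractor on which every orbit has a positive Liapounov exponent.

### 4.3. The possible shapes of an attractor

A closed connected manifold has a nowhere vanishing vector field if and only if its Euler characteristic is zero. By Theorem 3.3 and Remark 3.1, these are exactly the closed connected manifolds that occur, for some quadratic program, as normally attracting manifolds of (4) in $\{\|M\|<1\}\setminus\{G\}$. Every torus occurs, as does every closed manifold of odd dimension. The two-dimensional sphere does not.

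## 5. CONCLUSIONS

In one-sector quadratic programs the iteration converges from the steady state. With two sectors and enough shocks, it can approximate any flow without rest points on a closed manifold. Strong concavity, patience, stability of the optimal policy and constant damping do not prevent this, even together. The same holds for expectational learning with lagged information.

The construction uses many shocks and curvatures that differ widely among them. We leave open how complicated the iteration can be when these quantities are bounded, and whether the theorem extends to deterministic programs with many sectors.

## Bibliography

Andrade, G., Frongillo, R., & Piliouras, G. (2021). Learning in matrix games can be arbitrarily complex. arXiv:2103.03405.

Boldrin, M. & Montrucchio, L. (1986). On the indeterminacy of capital accumulation paths. *Journal of Economic Theory*, 40:26–39.

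Branch, W., Davig, T., & McGough, B. (2013). Adaptive learning in regime-switching models. *Macroeconomic Dynamics*, 17:998–1022.

Bullard, J. (1994). Learning equilibria. *Journal of Economic Theory*, 64:468–485.

Bullard, J. & Eusepi, S. (2014). When does determinacy imply expectational stability? *International Economic Review*, 55:1–22.

Evans, G. & Honkapohja, S. (2001). *Learning and Expectations in Macroeconomics*. Princeton University Press.

Fenichel, N. (1971). Persistence and smoothness of invariant manifolds for flows. *Indiana University Mathematics Journal*, 21:193–226.

Fenichel, N. (1979). Geometric singular perturbation theory for ordinary differential equations. *Journal of Differential Equations*, 31:53–98.

Funahashi, K. & Nakamura, Y. (1993). Approximation of dynamical systems by continuous time recurrent neural networks. *Neural Networks*, 6:801–806.

Hirsch, M., Pugh, C., & Shub, M. (1977). *Invariant Manifolds*. Lecture Notes in Mathematics 583, Springer.

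Judd, K. (1998). *Numerical Methods in Economics*. MIT Press.

Li, J. (1998). Numerical analysis of a nonlinear operator equation arising from a monetary model. *Journal of Economic Dynamics and Control*, 22:1335–1351.

Maldonado, W. (1999). Adaptive learning in models with lagged variables. Working Paper 413, Universitat Pompeu Fabra.

Maldonado, W. & Moreira, H. (2003). A contractive method for computing the stationary solution of the Euler equation. *Economics Bulletin*, 3(1):1–14.

Maldonado, W. & Moreira, H. (2006). Solving Euler equations: classical methods and the $C^1$ contraction mapping method revisited. *Revista Brasileira de Economia*, 60(2).

McCallum, B. (2007). E-stability vis-a-vis determinacy results for a broad class of linear rational expectations models. *Journal of Economic Dynamics and Control*, 31:1376–1391.

Nash, J. (1954). $C^1$ isometric imbeddings. *Annals of Mathematics*, 60:383–396.

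Poloni, F. (2013). Quadratic vector equations. *Linear Algebra and its Applications*, 438:1627–1644.

Schönhofer, M. (1999). Chaotic learning equilibria. *Journal of Economic Theory*, 89:1–20.

Smale, S. (1976). On the differential equations of species in competition. *Journal of Mathematical Biology*, 3:5–7.

Tikhonov, A. (1952). Systems of differential equations containing small parameters in the derivatives. *Matematicheskii Sbornik*, 31:575–586.

Vakulenko, S. (2000). Dissipative systems generating any structurally stable chaos. *Advances in Differential Equations*, 5:1139–1178.

## APPENDIX

We use two standard results.

**(P1) Persistence** (Fenichel, 1971; Hirsch et al., 1977, Theorem 4.1). Let $\mathcal M$ be normally attracting for a diffeomorphism or a vector field. Every sufficiently $C^r$-close system has a normally attracting manifold $\mathcal M'$, the image of $\mathcal M$ under an embedding $C^r$-close to the inclusion. On a neighborhood of $\mathcal M$ independent of the perturbation, a fixed iterate at least halves the distance to $\mathcal M'$.

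It follows that realizing $\mathcal U$ is a $C^r$-open property. A compact subset of the basin stays in the basin. Its forward orbit stays in any open set that contained both that orbit and $\mathcal M$.

**(P2) Slow manifolds** (Tikhonov, 1952; Fenichel, 1979). Consider a smooth system
$$\dot X=f(X,u),\qquad \dot u_j=\gamma\, a_j(X)\big(u_j^*(X)-u_j\big)$$
over a compact convex domain on which all $a_j>0$. For large $\gamma$ it has a locally invariant graph $u=u^\gamma(X)$ containing the interior equilibria. As $\gamma\to\infty$, $u^\gamma\to u^*$ in $C^r$ and the rate of contraction towards the graph tends to infinity. While it remains over the domain, a solution near the graph is exponentially shadowed by a nearby solution on it.

Moreover, fix initial data and a bounded time interval on which the solution of the reduced system $\dot X=f(X,u^*(X))$ is interior. Then $X$ converges to that solution uniformly on the interval, and $u-u^*(X)\to0$ at positive times.

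Finally, when $\bar Df$ is block triangular, $\rho_\perp$ is the largest of the values for the diagonal blocks. By the choice of $\Lambda$, adding normal directions that contract at rate at least $\Lambda$ therefore preserves normal attraction.

### Proof of Proposition 2.1

Let $M$ be a fixed point whose paths satisfy $\sum\beta^tE|x_t|^2<\infty$. Every plan $x'$ with finite return satisfies the same bound, because $F$ is negative definite. By concavity, the gain from using $x'$ from the same initial state is at most
$$\sum_t\beta^tE\big[F_1\cdot(x_t'-x_t)+F_2\cdot(x'_{t+1}-x_{t+1})\big],$$
with derivatives taken along $x$. This series converges absolutely, and it vanishes by the Euler equation. Hence $M=G$. This proves (a).

If $d=1$, the first-order condition of the Bellman equation shows that $G_z$ has the sign of $F_{12}(z)$. Multiplying each $M_z$ by this sign turns (2) into
$$p_z\mapsto N_z^{-1}\big(|F_{12}(z)|+\beta E_z[\,|F_{12}(z')|\,p_{z'}]\,p_z\big).$$
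This map is increasing on the nonnegative orthant and fixes $(|G_z|)_z$. As usual for such equations (Poloni, 2013), the iterates of $0$ increase to a fixed point with $p_z\le|G_z|$. Its paths are dominated by the optimal ones, so the first paragraph applies. ■

### Proof of Lemma 3.1

*Step 1: a linear oscillator.* On $\mathbb R^2\times\mathbb R^2$ let
$$L(p,\xi)=(\xi,-\Omega p+\Xi\xi),\qquad\Omega=\begin{pmatrix}2&0\\0&3\end{pmatrix},\quad\Xi=\begin{pmatrix}1&-2\\2&-2\end{pmatrix}.$$
Its characteristic polynomial is $(s^2+1)(s^2+s+6)$. Let $E^c=\ker(L^2+I)$ and $E^s=\ker(L^2+L+6I)$.

The $p$-component of $(L^2+I)(p,0)$ is $(I-\Omega)p$, and that of $(L^2+L+6I)(0,\xi)$ is $(I+\Xi)\xi$. Both matrices are invertible. So $E^c$ is complementary to $\{\xi=0\}$, and $E^s$ is complementary to $\{p=0\}$. Let $\Pi$ be the projection onto $E^c$ along $\{\xi=0\}$. Let $B:E^c\to\{p=0\}$ be the isomorphism with $BX-X\in E^s$.

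Choose an inner product such that $E^c\perp E^s$, $\langle LX,X\rangle=-|X|^2/2$ on $E^s$, and $E^c$ is isometric to $\mathbb C$ with $L$ acting as multiplication by $\mathrm i$. We use the same notation for a direct sum of $J$ copies.

*Step 2: local phases.* Since $Y$ does not vanish, $\Sigma$ is covered by flow boxes with coordinates $t,x_2,x_3,\dots$ and $Y=\partial_t$. The functions $t,t+x_2,t+x_3,\dots$ are also coordinates, and each has derivative one along $Y$.

Take finitely many bump functions $b\ge0$, supported in such boxes, with no common zero. For each $b$ and each of these coordinates $\theta$ on its box, form the pairs $(b,\theta)$ and $(be^\theta,\theta)$. List all pairs as $(\chi_j,\theta_j)$, $j\le J$. Then $Y\theta_j=1$ and $(\chi_j^2)_j$ is an embedding of $\Sigma$. At each point, the $d\theta_j$ with $\chi_j\neq0$ span the cotangent space.

*Step 3: an oscillating embedding.* Let $K$ be large. Constants below do not depend on $K$. Define $A_l:\Sigma\to E^c=\mathbb C^J$ by
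$$A_l=\big((Y^l\chi_j)e^{\mathrm iK\theta_j}\big)_j,\qquad\text{so that}\qquad YA_l=KLA_l+A_{l+1}.$$
Write $p(\cdot)$ for the $p$-component, and put $X^*=A_0+K^{-1}(0,p(A_1))$. Then
$$YX^*-KLX^*=A_1-L(0,p(A_1))+\big(0,p(LA_1+K^{-1}A_2)\big).$$
The right side has zero $p$-component. It therefore equals $B\psi$ for a map $\psi:\Sigma\to E^c$, and $|D\psi\,\eta|\le CK|\eta|$ for tangent vectors $\eta$.

The vector $L^{-1}A_1\in E^c$ has $\xi$-component $p(A_1)$. Hence
$$A:=\Pi X^*=A_0-\mathrm iK^{-1}A_1.$$
The squared moduli of the components of $A$ are $\chi_j^2+K^{-2}(Y\chi_j)^2$. For large $K$, therefore, $A$ is an embedding that avoids $0$, and so is $X^*$. By the spanning property,
$$|DA\,\eta|\ge C^{-1}K|\eta|,\qquad|DX^*\eta-DA\,\eta|\le C|\eta|.\tag{12}$$

Using a tubular neighborhood, choose a smooth $H:E^c\to E^c$ with $H\circ A=\psi$ and $DH=-2\Lambda I$ on the normal spaces of $A(\Sigma)$ in $E^c$. By (12), $\|DH\|\le C$ along $A(\Sigma)$. The embedding $X^*$ conjugates the flow of $Y$ to the flow on $X^*(\Sigma)$ of
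$$\dot X=KLX+BH(\Pi X).\tag{13}$$

*Step 4: normal contraction.* Let $\mathcal J$ be the Jacobian of (13) at a point of $X^*(\Sigma)$. Let $\nu=\nu^c+\nu^s\in E^c\oplus E^s$ be a unit normal vector there. By (12), the component of $\nu^c$ tangent to $A(\Sigma)$ is $O(1/K)$. Hence
$$DH\,\Pi\nu=-2\Lambda\nu^c+O(|\nu^s|+1/K).$$
Since $BX-X\in E^s$, it follows that for large $K$
$$\langle\nu,\mathcal J\nu\rangle\le-\tfrac K2|\nu^s|^2-2\Lambda|\nu^c|^2+C|\nu^s|+C/K\le-2\Lambda+O(1/K)\le-\Lambda.$$

Now let $\nu(t)$ be the normal component of a solution of the variational equation. Subtracting a tangent solution, we may assume that the solution is normal at a given time. Its length bounds $|\nu(t)|$ from above, with equality at that time, so the two have equal derivatives there. Thus $\frac12\frac d{dt}|\nu|^2=\langle\nu,\mathcal J\nu\rangle$, and $\rho_\perp\le e^{-\Lambda}$.

Finally, $\Pi X$ depends only on $\xi$. With $\zeta=p/K$, system (13) has the form (11), where $\lambda_i\in\{K,K\sqrt{3/2}\}$. Since $\xi\ne0$ on the manifold, we may modify $\Psi$ so that $\Psi(\xi)=\xi$ near $0$. The origin is then an equilibrium whose Jacobian has positive trace. ■

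### Proof of Lemma 3.2

*Step 1: a starting signal.* Put $\mu=2\Lambda$, $\Gamma_i=\mathrm{diag}(2\lambda_i,\lambda_i)$ and $\mathbf 1=(1,1)^T$. For $\Delta_i=(a_i,b_i)$ and $y_i=a_i-b_i$, $1\le i\le m$, consider
$$\dot y_0=-\mu y_0,\qquad\dot\Delta_i=\Gamma_i\big(-\Delta_i+\Phi_i(y_0,y)\mathbf 1\big).\tag{14}$$
With $\zeta_i=(2b_i-a_i)/(2\lambda_i)$ we have $\dot\zeta=y$ and
$$\ddot\zeta_i+3\lambda_i\dot\zeta_i+2\lambda_i^2\zeta_i=\lambda_i\Phi_i(y_0,\dot\zeta).$$

Choose a smooth curve $\zeta(t)$ that vanishes for $t\le-2$ and is a trajectory on the manifold of Lemma 3.1 for $t\ge-1$. Define a smooth function $\Theta$, supported in $[e^\mu,e^{2\mu}]$, by
$$\lambda_i\Theta_i(e^{-\mu t})=\ddot\zeta_i+2\lambda_i^2\zeta_i-\Psi_i(\dot\zeta).$$
Let $\Phi$ be smooth and compactly supported, with
$$\Phi_i=3y_i+\Psi_i(y)/\lambda_i+\Theta_i(y_0)$$
on a large ball. Take the ball to contain the origin, the values of $(0,y)$ on the manifold, and the curve $(e^{-\mu t},\dot\zeta(t))$ for $t\ge-2$. Then (14) realizes $\mathcal U$, on a manifold in $\{y_0=0\}$.

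Fix $\bar y>e^{2\mu}$ such that $\Phi=0$ for $y_0\ge\bar y$. The solution from $(y_0,\Delta)=(\bar y,0)$ follows the chosen curve. So a compact neighborhood $\mathcal K\subset\{y_0>0\}$ of this point lies in the basin.

Choose $R\ge20(\sup|\Phi|+2)$ such that $|y_i|<R$ on the manifold and on the forward orbit of $\mathcal K$. Let $\mathcal D=[-1,\infty)\times[-R,R]^m$.

*Step 2: approximation.* Let $\mathcal A$ be the open set of linear forms $\ell$ in $\mathbf y=(y_0,y)$ that have positive coefficients and satisfy $\ell>-1/4$ on $\mathcal D$. We claim that each $\Phi_i$ lies in the closed span of $\{1/(1+\ell):\ell\in\mathcal A\}$, in the uniform $C^r$ norm on $\mathcal D$.

Fix $\ell\in\mathcal A$ and put $\hat{\mathbf y}=\mathbf y/(1+\ell(\mathbf y))$. Both $\hat{\mathbf y}$ and $1/(1+\ell)$ are bounded on $\mathcal D$, with all their derivatives. For small linear forms $\ell'$,
$$\frac1{1+\ell+\ell'}=\frac1{1+\ell}\cdot\frac1{1+\ell'(\hat{\mathbf y})}.$$
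Differentiating in the coefficients of $\ell'$ shows that the closed span contains $P(\hat{\mathbf y})/(1+\ell)$ for every polynomial $P$. The map $\mathbf y\mapsto\hat{\mathbf y}$ is a diffeomorphism of $\{\ell>-1\}$ onto $\{\ell<1\}$. So on $\mathcal D$, $(1+\ell)\Phi_i$ agrees with a smooth compactly supported function of $\hat{\mathbf y}$. The $C^r$ Weierstrass theorem proves the claim.

Since $\Phi(0)=0$, we may subtract from an approximant its value at $0$. For any $\varepsilon\in(0,1)$ we obtain finitely many $\ell_j\in\mathcal A$ and real numbers $c_{ij}$ with
$$\tilde\Phi_i=\sum_jc_{ij}\frac{\ell_j}{1+\ell_j},\qquad\|\tilde\Phi-\Phi\|_{C^r(\mathcal D)}<\varepsilon.$$
Fix $\varepsilon$ so small that $\mathcal K$ contains $\{y_0=\bar y,\ \max_i|\Delta_i|\le14\varepsilon\}$. By (P1), we may also assume that (14) with $\tilde\Phi$ realizes $\mathcal U$ and has $\mathcal K$ in its basin. We may further assume that $(y_0,y)$ is interior to $\mathcal D$ on its manifold and on the forward orbit of $\mathcal K$.

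*Step 3: the network.* Write $c_{ij}=c_{ij}^+-c_{ij}^-$ with $c_{ij}^\pm\ge0$. For small $\kappa$ and large $\gamma$, take the following nodes.

| Node | $\Gamma$ | $v$ | $w$ | State | Input |
|---|---|---|---|---|---|
| clock | $\mu I$ | $e_1$ | $\kappa^{-3/2}e_2$ | $\kappa^{3/2}y_0e_2$ | $0$ |
| fast node $j$ | $\gamma I$ | $e_1$ | $e_1$ | $u_je_1$ | $\ell_j(y_0,y)$ |
| filter $(i,+)$ | $\Gamma_i$ | $\kappa^{1/2}\mathbf 1$ | $\kappa^{-1}(1+\kappa,-1)$ | $\kappa X_i^+$ | $s_i^+=y_0+\sum_jc^+_{ij}u_j$ |
| filter $(i,-)$ | $\Gamma_i$ | $\kappa^{1/2}\mathbf 1$ | $\kappa^{-1}(-1,1+\kappa)$ | $\kappa X_i^-$ | $s_i^-=y_0+\sum_jc^-_{ij}u_j$ |

The clock has output $y_0$, and fast node $j$ has output $u_j$. The symbol $y_i$ now denotes the sum of the outputs of the filters $(i,\pm)$. Writing $X_i^\pm=(a_i^\pm,b_i^\pm)$ and $\Delta_i=(a_i,b_i)=X_i^+-X_i^-$, we have
$$y_i=a_i-b_i+\kappa(a_i^++b_i^-).\tag{15}$$
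All gains are nonnegative and independent of $\kappa$ and $\gamma$.

The unused coordinates of the clock and the fast nodes start at zero, are decoupled, and contract at rate at least $2\Lambda$. We omit them. Equation (9) becomes $\dot y_0=-\mu y_0$ together with
$$\dot u_j=\gamma\big(\ell_j-(1+\ell_j)u_j\big),\qquad\dot X_i^\pm=\Gamma_i\big(-X_i^\pm+s_i^\pm(1-\kappa\mathbf 1^TX_i^\pm)\mathbf 1\big).\tag{16}$$
The initial condition $x=w$ gives $y_0(t)=\kappa^{-3}e^{-\mu t}$, $u_j(0)=1$ and $|X_i^\pm(0)|=O(\kappa^{-2})$.

*Step 4: the solution from $x=w$.* We first study the reduced system, in which $u_j=\ell_j/(1+\ell_j)$. Constants $C$ in this step do not depend on $\kappa$ or on time. Consider an initial time interval on which all $\ell_j(y_0,y)\ge-1/2$. There $|u_j|\le1$ and $|s_i^\pm-y_0|\le C$.

Fix a filter and drop its indices. Put $p=\kappa(a+b)$ and $q=\kappa(2b-a)$. Then $p(0)=1$, $|q(0)|\le4/\kappa$ and
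$$\dot p=-\tfrac\lambda3(5p-q)+3\lambda\kappa s(1-p),\qquad\dot q=\tfrac{2\lambda}3(p-2q).$$
While $|p|\le2$, the second equation gives $|q|\le1+4\kappa^2y_0$. For small $\kappa$ the first equation then gives
$$\dot p\le-3\lambda+\tfrac43\lambda\kappa^2y_0-3\lambda\kappa(y_0-C)<0\quad\text{at }p=2,$$
$$\dot p\ge3\lambda-\tfrac43\lambda\kappa^2y_0+9\lambda\kappa(y_0-C)>0\quad\text{at }p=-2.$$
Therefore
$$|\kappa\mathbf 1^TX_i^\pm|\le2.\tag{17}$$

Since $s\ge-C$, we have $I+\kappa s\mathbf 1\mathbf 1^T\ge\frac34I$. Differentiating $X^T\Gamma^{-1}X$ shows that the propagator of $\dot X=-\Gamma(I+\kappa s\mathbf 1\mathbf 1^T)X$ over a time $t$ has norm at most $\sqrt2e^{-3\lambda t/4}$. As $3\lambda/4>\mu$, variation of constants gives $|X_i^\pm|\le C(1+y_0)$.

Subtracting the equations of the two filters, we get
$$\dot\Delta_i=-\Gamma_i(I+\kappa s_i^-\mathbf 1\mathbf 1^T)\Delta_i+(s_i^+-s_i^-)(1-\kappa\mathbf 1^TX_i^+)\Gamma_i\mathbf 1.$$
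Let $\Delta_i'=(a_i',b_i')$ solve this linear equation with zero initial value, and put $y_i'=a_i'-b_i'$. The propagator bound, (17) and $|\Gamma_i\mathbf 1|=\sqrt5\lambda_i$ give
$$|\Delta_i-\Delta_i'|\le C\kappa y_0,\qquad|\Delta_i'(t)|\le13\sup_{[0,t]}|s_i^+-s_i^-|.\tag{18}$$
By (15), $|y-y'|\le C\kappa(1+y_0)$.

Suppose also that all $|y_i'|\le R$ on our interval. Then $1+\ell_j(y_0,y')\ge\frac34+y_0/C$, so
$$1+\ell_j(y_0,y)=\big(1+\ell_j(y_0,y')\big)\big(1+O(\kappa)\big).$$
For small $\kappa$ it follows that $\ell_j(y_0,y)>-1/2$ and
$$|s_i^+-s_i^-|=|\tilde\Phi_i(y_0,y)|\le|\Phi_i(y_0,y')|+\varepsilon+C\kappa.\tag{19}$$
By (18), $|y_i'|\le13\sqrt2\,(\sup|\Phi|+2)<R$.

Both assumed inequalities thus hold strictly. They hold at $t=0$, where $y'=0$ and $|y|=O(\kappa y_0)$. By continuation, the solution exists and satisfies all these estimates for every $t\ge0$.

Until $y_0$ reaches $\bar y$, the term $\Phi_i$ in (19) vanishes. At that moment, (18) gives $|\Delta_i|\le14\varepsilon$ for small $\kappa$. So $(y_0,\Delta,X^-)$ then lies in the compact set $\mathcal K'=\mathcal K\times\{|X^-|\le C\}$, which does not depend on $\kappa$.

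*Step 5: persistence.* In the variables $(y_0,\Delta,X^-)$, the reduced system depends smoothly on $\kappa$ at $\kappa=0$. There it consists of (14) with $\tilde\Phi$ and the equations
$$\dot X_i^-=-\Gamma_iX_i^-+s_i^-(y_0,y)\Gamma_i\mathbf 1.$$
Multiplying $X^-$ by a small constant makes this an arbitrarily small perturbation of the product of (14) with $\dot X_i^-=-\Gamma_iX_i^-$. By (P1), it realizes $\mathcal U$ and has $\mathcal K'$ in its basin.

By (P1) again, the same holds for small $\kappa>0$. Step 4 shows that the reduced solution from $x=w$ converges to the manifold. On the manifold, $\ell_j>-1/4$, and $X_i^\pm$ and $s_i^\pm$ are bounded independently of $\kappa$.

Now fix $\kappa$ and apply (P2). Use a compact convex domain on which all $\ell_j\ge-3/4$ and whose interior contains this solution, the manifold and the origin. Then apply (P1) to the flow on the graph $u^\gamma$. For large $\gamma$, the full network realizes $\mathcal U$ on a manifold $\mathcal M$, and its solution from $x=w$ converges to $\mathcal M$.

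Along this solution and on $\mathcal M$ we have $|\kappa\mathbf 1^TX_i^\pm|<3$. We also have $|u_j|<2$, since $u_j$ always moves towards $\ell_j/(1+\ell_j)$. On $\mathcal M$, the matrix $svv^T$ is zero at the clock, $O(\kappa)$ at the filters and $\ell_je_1e_1^T$ at the fast nodes. Hence $I+svv^T>\frac12I$ there.

*Step 6: rescaling.* For positive numbers $\rho_i,\rho_i'$, the substitution
$$v_i\to\rho_iv_i,\qquad(w_i,x_i)\to\rho_i'(w_i,x_i),\qquad k_{ij}\to k_{ij}/(\rho_i\rho_j')^2$$
preserves (9) and the matrices $s_iv_iv_i^T$. It multiplies $\langle v_i,w_i-x_i\rangle$ by $\rho_i\rho_i'$. Before rescaling, at the points listed in (b), this quantity is $0$ at the clock. Its modulus is less than $3$ at the fast nodes and less than $4\kappa^{1/2}$ at the filters.

Leave the clock unchanged, and take $\rho'=1$ at the filters. At the fast nodes, take $\rho$ so large that their row sums $\sum_jk_{ij}$ are below $\beta$, and then $\rho'$ so small that $3\rho\rho'<\delta/2$. At the filters, take $\rho$ so large that their row sums are below $\beta$.

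These choices do not depend on $\kappa$ or $\gamma$. So in Step 5 we may take $\kappa$ small enough that $4\rho\kappa^{1/2}<\delta/2$ at every filter. ■

### Proof of Theorem 3.3

Take the network of Lemma 3.2. Let $\mathcal O$ be a bounded open set that contains $0$, $\mathcal M$ and the solution from $w$, and on which $|\langle v_i,w_i-x_i\rangle|<\delta/2$ for all $i$. Choose the second row of each invertible $T_i$ so small that $|T_i(w_i-x_i)|<\delta$ on $\mathcal O$.

Define $G_i,W_i,N_i$ by (10). For small $\tau$ the matrices $S_i$ are positive definite, and section 3.1 provides a program. We choose first $\tau$ small, then $\omega$ large, then $c$ small, all independently of $\alpha$.

*Parts (i) and (ii).* We have $\|G_i\|<\delta$ because $0\in\mathcal O$, and $\sigma_i=O(\tau)$ by (8). Large $\omega$ gives (i) at the auxiliary shocks.

Let $\mathcal L\subset\mathcal P$ be the affine space of policies that agree with $G$ at the auxiliary shocks and have $M_i=T_i(w_i-x_i)e_1^T$. By (6) and (7), $\mathcal L$ is invariant, and $\varphi_\alpha$ acts on it as
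$$f(x)=x+\alpha\tau\mathcal F(x).$$
Since $D\mathcal F(0)$ has an eigenvalue of positive real part, (ii) follows.

*Part (iii).* Put $\bar n=\lceil1/(\alpha\tau)\rceil$. The derivatives of Euler's scheme are Euler's scheme for the variational equations. Hence, as $\tau\to0$, $f^{\bar n}$ converges in $C^r$ to the time-one map of $\mathcal F$. The convergence is uniform in $\alpha$, on compact subsets of the domain of that map.

By (P1), $f^{\bar n}$ has a normally attracting manifold $\mathcal M_\alpha\subset\mathcal O\setminus\{0\}$ near $\mathcal M$, on which it is conjugate to an element of $\mathcal U$. The compact set $f(\mathcal M_\alpha)$ is mapped onto itself by $f^{\bar n}$ and lies in the neighborhood given by (P1). It is therefore contained in $\mathcal M_\alpha$. Since $f^{\bar n}(\mathcal M_\alpha)=\mathcal M_\alpha$, we get $f(\mathcal M_\alpha)=\mathcal M_\alpha$.

It remains to check the directions transverse to $\mathcal L$. The derivative is block triangular, with two further groups of diagonal blocks.

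The first group consists of the auxiliary shocks. By (6), for large $\omega$ they contract by a factor at most $1-\alpha/2$ per step. Over $\bar n$ steps the factor is at most $e^{-1/(2\tau)}\le e^{-\Lambda}$.

The second group consists of the second columns $\eta_i=T_i^{-1}M_ie_2$. By (7), the derivative acts on them as
$$\eta_i\mapsto\big(I-\alpha\tau\Gamma_i(I+s_iv_iv_i^T)\big)\eta_i.$$
By Lemma 3.2(a), for small $\tau$ this contracts the norm $|\Gamma_i^{-1/2}\eta_i|$ by a factor at most $1-\alpha\tau\Lambda$. Over $\bar n$ steps the factor is at most $e^{-\Lambda}$. Thus $\mathcal M_\alpha$ is normally attracting in $\mathcal P$.

*Part (iv).* Along the orbit of $0$, the block $M_o$ and the second columns of the $M_i$, $i\in\mathcal I$, remain zero. At step $n$, the blocks $M_{i'},M_{i''}$ are $1-(1-\alpha)^n$ times their optimal values. By (7), $x(0)=w$ and
$$x(n+1)=f(x(n))+e(n),\qquad|e(n)|\le C\alpha(1-\alpha)^n|x(n)-w|.$$
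Here $C$ is independent of $\alpha,\tau,\omega$, because $N_i^{-1}S_i=I+O(\tau)$.

Note that $\sum_n\alpha(1-\alpha)^n=1$. While the orbit stays in $\mathcal O$, Gronwall's inequality therefore gives $|x(n)-w|\le C'\alpha\tau n$. Consequently
$$\sum_n|e(n)|\le CC'\tau\sum_nn\alpha^2(1-\alpha)^n\le CC'\tau.$$

For small $\tau$, then, $x(n)$ stays close to the solution of (9) at time $\alpha\tau n$ on any fixed time interval. It remains in $\mathcal O$ on that interval and reaches any prescribed neighborhood of $\mathcal M$. From then on, by (P1), a fixed iterate of $f^{\bar n}$ halves the distance to $\mathcal M_\alpha$, up to errors whose sum is $O(\tau)$. So the orbit stays in $\mathcal O$ and converges to $\mathcal M_\alpha$. By the choice of the $T_i$, all iterates have norm less than $\delta$.

*The differential equation.* On $\mathcal L$, equation (4) is $\dot x=\tau\mathcal F(x)$. Take the manifold $\mathcal M$ itself and $T=1/\tau$. The transverse blocks are those of part (iii), and they contract at rates at least $1/2$ and $\tau\Lambda$.

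Along the solution from $0$, we have $\dot x=\tau\mathcal F(x)+e(t)$ with $|e(t)|\le Ce^{-t}|x-w|$. While $x\in\mathcal O$, Gronwall's inequality gives $|x-w|\le C'\tau t$, so $\int|e(t)|\,dt=O(\tau)$. The argument of part (iv) now applies. ■
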